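# A hybrid inexact Logarithmic–Quadratic Proximal method with fractional memory for non-Lipschitz $P_*(\kappa)$ complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, He and Yuan [J. Math. Anal. Appl. 322 (2006) 276–287] proved that a hybrid inexact Logarithmic–Quadratic Proximal method converges on solvable, continuous, monotone complementarity problems, provided its proximal parameters stay away from zero. We add a fractional-order memory term to the prediction and replace the correction. The iterates of the new method converge for every solvable problem with a continuous $P_*(\kappa)$ mapping, when a bound on $\kappa$ is known. Constant relative errors are still allowed, and the proximal parameters may tend to zero if the weight of the memory grows accordingly. If the mapping is also globally $\nu$-Hölder continuous and $\kappa<\sqrt\nu/(1-\sqrt\nu)^2$, every step can be taken in closed form. The number of function values needed for accuracy $\varepsilon$ is then polynomial in $1/\varepsilon$ and independent of the dimension. For Lipschitz mappings there is no restriction on $\kappa$, and the exponent is $1+O(\sqrt\kappa)$.

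*Keywords:* Logarithmic–Quadratic Proximal method; $P_*(\kappa)$ mapping; Hölder continuity; Nonlinear complementarity problem

## 1. Introduction

Given $F:R^n_+\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0. \tag{1}$$

Our standing assumptions are that the solution set $\Omega^*$ is nonempty and that $F$ is a continuous $P_*(\kappa)$ mapping for a given $\kappa\ge0$. This means that for all $x,x'\in R^n_+$ the products $\pi_i=(x_i-x_i')(F_i(x)-F_i(x'))$ satisfy

$$(1+4\kappa)\sum_{\pi_i>0}\pi_i+\sum_{\pi_i<0}\pi_i\ge0. \tag{2}$$

The case $\kappa=0$ is monotonicity. An affine mapping satisfies (2) for some $\kappa$ exactly when its matrix is sufficient, and all $P$-matrices are sufficient [10,19]. Nonlinear examples arise by composing a monotone mapping, on either side, with increasing bi-Lipschitz functions of single coordinates.

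The Logarithmic–Quadratic Proximal (LQP) method of Auslender et al. [1] passes from $x>0$ to a positive solution $z$ of

$$\beta F(z)+z-(1-\mu)x-\mu x^2/z=\xi. \tag{3}$$

Here $\xi$ is an error, and operations on vectors are componentwise. Xu, He and Yuan [20] used $z$ as a predictor, with $\mu,\eta\in(0,1)$ and $\|\xi\|\le\eta\sqrt{1-\mu^2}\|z-x\|$, and followed it by an extragradient correction. Their Theorem 4.1 gives convergence if $F$ is monotone and the parameters $\beta$ are bounded away from zero. Their practical choice $\xi=\beta(F(z)-F(x))$ solves (3) in closed form. Without a Lipschitz condition, however, it may force $\beta\to0$, which the theorem excludes. Related LQP methods treat monotone or pseudomonotone mappings [2,7].

Rates are known for monotone Lipschitz problems [5,9]. They are also known for Hölder problems that are monotone [18] or have a Minty solution [4], that is, a point $x^*\ge0$ with $F(x)^\top(x-x^*)\ge0$ for all $x\ge 0$. A solvable $P_*(\kappa)$ problem need not have such a point (Remark 2.2).

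For the larger class of $P_0$ mappings, the regularization and proximal methods of [6,21] rely on a bounded solution set. For $P_*$ mappings, Zhao and Li [23] showed that solvability alone keeps a regularized trajectory bounded. Interior-point methods for $P_*(\kappa)$ problems have a logarithmic dependence on the accuracy; see [8,11], and [13] for recent progress in the linear case. They need Jacobians and smoothness conditions, and their bounds grow with $n$. We know of no published dimension-free bound for non-Lipschitz $P_*(\kappa)$ problems with $\kappa>0$.

We modify the hybrid method so that both hypotheses of [20, Theorem 4.1] can be relaxed. Theorem 4.1 below gives convergence under our standing assumptions alone, with no uniform lower bound on $\beta$. Theorem 5.1 concerns the closed-form predictor. It gives a dimension-free polynomial bound for globally $\nu$-Hölder mappings whenever

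$$\kappa<\frac{\sqrt\nu}{(1-\sqrt\nu)^2}, \tag{4}$$

where the right side is $+\infty$ for $\nu=1$. For example, $\nu=1/2$ allows every $\kappa\le8$.

Several ideas are borrowed. The memory term is the Grünwald–Letnikov difference [12]. It is suggested by Matignon's observation [14] that linear systems of fractional order can be stable although some eigenvalues have the wrong sign. Summing an inequality over all pairs of times is the multiplier idea of Zames and Falb [22]. Our kernels are those of the discrete fractional Laplacian [3]. The continuation in Lemma 3.3 follows Megretski and Rantzer [15]. Treating Hölder continuity as Lipschitz continuity with a small additive error is due to Nesterov [16]. The terms "serious step" and "null step" come from bundle methods.

Section 2 states the method, and Section 3 analyzes its prediction part. Convergence is proved in Section 4 and the bound for the explicit version in Section 5. Section 6 concludes. The norm $\|\cdot\|$ is Euclidean.

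## 2. Algorithm and remarks

Put $c=2\kappa/(1+2\kappa)$ and $\chi=1+4\kappa=(1+c)/(1-c)$. For $0<\alpha<\sigma<1$ let

$$Q=\frac{\sin(\pi\sigma/2)}{\sqrt{\sin^2(\pi\sigma/2)-\sin^2(\pi\alpha/2)}},\qquad \Gamma=\cos\frac{\pi\alpha}2-cQ,\qquad \omega=\sigma-\alpha .$$

We call $(\alpha,\sigma)$ *admissible* if $\Gamma>0$. Fix an admissible pair and any $\mu,\eta,\lambda_0>0$, and set

$$B=\frac{80Q(1+\mu+\eta)}{\Gamma},\qquad \theta=\frac1{4\chi},\qquad \vartheta=\frac{\theta\,\Gamma\sqrt{1-\omega}}{64Q}. \tag{5}$$

The memory weights $a_i$ are defined by $(1-\zeta)^\alpha=1-\sum_{i\ge1}a_i\zeta^i$. They are positive and sum to one.

For $x,y\ge0$ we measure accuracy by

$$R(x,y)=\big(\|F(x)-y\|^2+\lambda_0x^\top y\big)^{1/2}.$$

Since $|\min(\lambda_0x_i,F_i(x))|\le|F_i(x)-y_i|+\sqrt{\lambda_0x_iy_i}$, this controls the natural residual:

$$\|\min(\lambda_0x,F(x))\|\le\sqrt2\,R(x,y). \tag{6}$$

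**Algorithm: a hybrid inexact LQP method with memory**

Choose $x^0>0$ and $y^0\ge0$. Unless $x^0$ is already a solution, $\varepsilon_0=R(x^0,y^0)/4$ is positive. Stage $j=0,1,\dots$ has a list of points $b^m$, $m\le m_j$. Initially $m_0=0$ and all entries equal $x^0$. The last entry $\hat x^j=b^{m_j}$ is the *anchor*. Write $r_j=\varepsilon_j/\lambda_j$ and

$$\Phi_j(x,y)=\big(\|F(x)+\lambda_j(x-\hat x^j)-y\|^2+\lambda_0x^\top y\big)^{1/2}.$$

**Step 1. Prediction part.** Choose $\rho_j\ge\lambda_0$ and put $(z^0,w^0)=(x^j,y^j)$. For $k=1,2,\dots$ let

$$\bar z^k=z^0+\sum_{i=1}^{k-1}a_i(z^{k-i}-z^0),\qquad G_k(z)=F(z)+\lambda_j(z-\hat x^j)+\rho_j(z-\bar z^k).$$

Find $\beta_k\ge B/\rho_j$ and $z^k>0$ such that

$$\beta_kG_k(z^k)+z^k-(1-\mu)z^{k-1}-\mu (z^{k-1})^2/z^k=\xi^k, \tag{7}$$

$$\|\xi^k\|\le\eta\|z^k-z^{k-1}\|+\vartheta\beta_k\varepsilon_jk^{-\omega/2}. \tag{8}$$

Put $w^k=\mu(z^k-z^{k-1})^2/(\beta_kz^k)$. Stop at the first $k$ with $\Phi_j(z^k,w^k)\le\theta\varepsilon_j$, and call this pair $(\tilde x^j,\tilde y^j)$.

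**Step 2. Correction part.**

- If $\|\tilde x^j-\hat x^j\|\le r_j$, take a *serious step*. Set $(x^{j+1},y^{j+1})=(\tilde x^j,\tilde y^j)$, $\varepsilon_{j+1}=\varepsilon_j/2$ and $\lambda_{j+1}=\lambda_j$. Append $\tilde x^j$ to the list, so that $m_{j+1}=m_j+1$.
- Otherwise take a *null step*. Set $(x^{j+1},y^{j+1})=(x^j,y^j)$, $\varepsilon_{j+1}=\varepsilon_j$ and $\lambda_{j+1}=\lambda_j/2$. Delete the last entry of the list, so that $m_{j+1}=m_j-1$.

The next proposition is proved after Lemma 3.1. It shows in particular that (7) has a positive solution with $\xi^k=0$.

**Proposition 2.1.** *For $\lambda>0$ and $q,t\in R^n$ there is exactly one pair $x,y\ge0$ with $F(x)+\lambda x-y=q$ and $x_iy_i=t_i^2$ for all $i$.*

**Proposition 2.2.**

*(a) If $\alpha\in(0,1)$ and $2\kappa\tan^2(\pi\alpha/2)<1$, then $(\alpha,\sigma)$ is admissible for all $\sigma<1$ close to $1$.*

*(b) If $\nu\in(0,1]$ satisfies (4), there is an admissible pair with $\sigma-\alpha<\nu(\sigma+\alpha)$.*

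**Proof.** (a) As $\sigma\to1$ we have $Q\to1/\cos(\pi\alpha/2)$. The hypothesis is equivalent to $c<\cos^2(\pi\alpha/2)$.

(b) Condition (4) is equivalent to $c<2\sqrt\nu/(1+\nu)$. Hence there is $q$ with $(1-\nu)/(1+\nu)<q<\sqrt{1-c^2}$. Let $\alpha=q\sigma$, so that $\sigma-\alpha<\nu(\sigma+\alpha)$. As $\sigma\to0$ we have $\Gamma\to1-c/\sqrt{1-q^2}>0$. □

**Remark 2.1.** Equation (7) is the LQP system (3) for $G_k$, and $\bar z^k$ is a convex combination of earlier predictors. The relative criterion of [20] implies (8). If all $\beta_k\ge\beta>0$, as assumed there, the constant $\rho_j=\max\{\lambda_0,B/\beta\}$ may be used.

**Remark 2.2.** The method of [20] has to be changed. Let $\Pi$ be a cyclic $3\times3$ permutation matrix, $M=I+4\Pi$, $\mathbf 1=(1,1,1)^\top$ and $F(x)=M(x-\mathbf 1)$. Then $M$ is a $P$-matrix, so $\mathbf 1$ is the only solution. It is not a Minty solution, because $u^\top Mu=-\|u\|^2$ for $u\perp\mathbf 1$.

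With exact predictors and constant $\beta$, the iteration of [20] has at $\mathbf 1$ the Jacobian $I-\tau bM(I+bM)^{-1}$, where $\tau>0$ and $b=\beta/(1+\mu)$. For the eigenvalue $\ell=-1+2\sqrt3\,i$ of $M$,

$$\operatorname{Re}\frac{b\ell}{1+b\ell}=\frac{b(13b-1)}{|1+b\ell|^2}.$$

Thus for $\beta<1/13$ the solution is an unstable fixed point of that iteration.

## 3. Some lemmas

In Sections 3 and 4, $C$ denotes positive constants that depend only on $\kappa,\alpha,\sigma$.

**Lemma 3.1.** *Let $\lambda>0$. For $x,y\ge0$ put $P=F(x)+\lambda x-y$ and $t=(\sqrt{x_iy_i})_i$. Let $\Delta$ denote the difference between the values at two such pairs. Then*

$$(1-c)\lambda\|\Delta x\|^2\le\Delta x^\top\Delta P+c\|\Delta x\|\|\Delta P\|+(1+c)\|\Delta t\|^2, \tag{9}$$

$$\lambda\|\Delta x\|\le\chi\big(\|\Delta P\|+\sqrt\lambda\|\Delta t\|\big). \tag{10}$$

**Proof.** Let $\psi(s)=s+c|s|$, an increasing function with slopes $1\pm c$. Condition (2) reads $\sum_i\psi(\Delta x_i\Delta F_i)\ge0$. Since $x_iy_i'+x_i'y_i\ge2t_it_i'$, we have $\Delta x_i\Delta y_i\le(\Delta t_i)^2$. Therefore

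$$\psi(\Delta x_i\Delta P_i)\ge\psi(\Delta x_i\Delta F_i)+(1-c)\lambda(\Delta x_i)^2-(1+c)(\Delta t_i)^2.$$

Summation and the Cauchy–Schwarz inequality give (9). It follows that $\lambda\|\Delta x\|^2\le\chi(\|\Delta x\|\|\Delta P\|+\|\Delta t\|^2)$, which implies (10). □

**Proof of Proposition 2.1.** The pairs $x,y\ge0$ with $x_iy_i=t_i^2$ are parametrized homeomorphically by $x-y\in R^n$. On this set $P$ is continuous. By (10) it is injective and has closed range. By invariance of domain the range is also open, so it is all of $R^n$. □

A sequence $u=(u_k)_{k\in\mathbb Z}$ is *causal* if $u_k=0$ for $k\le0$. For such $u$, for $0<s<2$ and for integers $\tau\ge1$, define

$$K_s(\tau)=\frac{\sin(\pi s/2)}\pi\int_0^1 t^{\tau-1}\Big(\frac{1-t}{\sqrt t}\Big)^sdt,\qquad [u]_s^2=\sum_{i<k}K_s(k-i)\|u_k-u_i\|^2,$$

$$N(u,f)=\sum_{i<k}K_\sigma(k-i)\|u_k-u_i\|\|f_k-f_i\|,\qquad (D^\alpha u)_k=u_k-\sum_{i\ge1}a_iu_{k-i}.$$

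We write $d_k=u_k-u_{k-1}$, $\|\cdot\|_2$ for the $\ell^2$ norm, and $\mathbb 1_T$ for the indicator of $\{1,\dots,T\}$.

**Lemma 3.2.** *Let $u,f$ be causal, $[u]_\sigma<\infty$ and $h=D^\alpha u$. Then:*

*(a) $N(u,f)\le[u]_\sigma[f]_\sigma$ and $N(u,f)\le Q[u]_{\sigma+\alpha}[f]_\omega$.*

*(b) $\|d\|_2\le2[u]_{\sigma+\alpha}<\infty$, and $[f]_s^2\le2\|f\|_2^2$ for $s\le1$.*

*(c) $[h]_\sigma\le2[u]_\sigma$ and $[h]_\omega=[u]_{\sigma+\alpha}$.*

*(d) $\sum_{i<k}K_\sigma(k-i)(u_k-u_i)^\top(h_k-h_i)\ge\cos(\pi\alpha/2)\,[u]_{\sigma+\alpha}^2$.*

*(e) $\sum_{k=1}^T\|f_k\|^2\le9T^\omega[f]_\omega^2$ and $[\mathbb 1_T]_\sigma^2\le CT^{1-\sigma}$.*

**Proof.** The Cauchy–Schwarz inequality in the integral gives $K_\sigma\le Q\sqrt{K_{\sigma+\alpha}K_{\sigma-\alpha}}$. Applying it again to the sums proves (a).

Let $|\zeta|=1$ and $r=|1-\zeta|$. Summing geometric series gives

$$\sum_{\tau\ge1}t^{\tau-1}|1-\zeta^\tau|^2=\frac{(1+t)r^2}{(1-t)((1-t)^2+tr^2)}.$$

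The substitution $v=(1-t)/\sqrt t$ then yields

$$\sum_{\tau\ge1}K_s(\tau)|1-\zeta^\tau|^2=\frac{\sin(\pi s/2)}\pi\int_0^\infty\frac{2r^2v^{s-1}}{v^2+r^2}\,dv=r^s.$$

Since $K_\sigma(1)>0$, we have $d\in\ell^2$. Put $\hat d=\sum_kd_k\zeta^k$. The sequence $(u_k-u_{k-\tau})_k$ has transform $\hat d\,(1-\zeta^\tau)/(1-\zeta)$. Parseval's identity, for normalized arc length on the circle, gives

$$[u]_s^2=\int r^{s-2}\|\hat d\|^2. \tag{11}$$

In the same way $[f]_s^2=\int r^s\|\hat f\|^2$ for $f\in\ell^2$. As $r\le2$, this proves (b).

The increments of $h$ have transform $(1-\zeta)^\alpha\hat d$, which gives (c). The sum in (d) equals $\int r^{\sigma-2}\operatorname{Re}(1-\zeta)^\alpha\|\hat d\|^2$. Since $|\arg(1-\zeta)|\le\pi/2$, (d) follows.

For (e), keep only the pairs $i\le0<k\le T$ in $[f]_\omega^2$ and use

$$\sum_{\tau\ge T}K_\omega(\tau)\ge\frac{\sin(\pi\omega/2)}\pi\int_{1-1/T}^1t^{T-1}(1-t)^{\omega-1}dt\ge\frac{T^{-\omega}}{\pi e}\ge\frac{T^{-\omega}}9.$$

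Finally, (11) gives $[\mathbb 1_T]_\sigma^2\le\int\min\{T^2r^\sigma,4r^{\sigma-2}\}\le CT^{1-\sigma}$, because $\sigma<1$. □

The next estimate takes the place of Fejér monotonicity. Fix $\lambda>0$ and $z^0,w^0\ge0$, and let $P^0,t^0$ be the corresponding vectors from Lemma 3.1. For $\rho\ge0$ and causal $f,g$, consider the system

$$P^k-P^0+\rho(D^\alpha u)_k=f_k,\qquad z^k_iw^k_i=(t^0+g_k)_i^2,\qquad z^k,w^k\ge0\qquad(k\ge1). \tag{12}$$

Here $P^k=F(z^k)+\lambda z^k-w^k$ and $u_k=z^k-z^0$, and we set $(z^k,w^k)=(z^0,w^0)$ for $k<0$. By Proposition 2.1 with $\lambda+\rho$, the pairs $(z^k,w^k)$ are determined uniquely, one after another. The $k$th pair depends only on the inputs up to time $k$.

**Lemma 3.3.** *If $[f]_\sigma$ and $[g]_\sigma$ are finite, then the solution of (12) has $[u]_\sigma<\infty$ and*

$$(1-c)\lambda[u]_\sigma^2+\rho\Gamma[u]_{\sigma+\alpha}^2\le2N(u,f)+2[g]_\sigma^2. \tag{13}$$

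**Proof.** Let $h=D^\alpha u$ and apply (9) at two times $i<k$. There $\Delta P=\Delta f-\rho\Delta h$ and $\|\Delta t\|\le\|\Delta g\|$, so

$$(1-c)\lambda\|\Delta u\|^2+\rho\big(\Delta u^\top\Delta h-c\|\Delta u\|\|\Delta h\|\big)\le2\|\Delta u\|\|\Delta f\|+2\|\Delta g\|^2. \tag{14}$$

Suppose first that $[u]_\sigma<\infty$. Multiply (14) by $K_\sigma(k-i)$ and sum; all series converge absolutely. By Lemma 3.2(a),(c) we have $N(u,h)\le Q[u]_{\sigma+\alpha}^2$. Together with Lemma 3.2(d) this gives (13). In particular,

$$[u]_\sigma\le\Lambda([f]_\sigma+[g]_\sigma), \tag{15}$$

where $\Lambda$ depends on $c$ and $\lambda$ but not on $\rho$.

It remains to prove finiteness. For $\rho=0$ it follows from (14), which bounds $\|\Delta u\|$ by a fixed multiple of $\|\Delta f\|+\|\Delta g\|$. Assume that it holds for some $\rho$ and all inputs of finite seminorm. Let $0<\delta\le1/(4\Lambda)$, and let $u$ solve (12) with $\rho+\delta$. Put

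$$M_T=\inf\{[\bar u]_\sigma:\ \bar u\text{ causal},\ \bar u_k=u_k\text{ for }k\le T\}.$$

This is finite, since $\bar u$ may be finitely supported.

Take any such $\bar u$ with $[\bar u]_\sigma<\infty$. The solution of (12) with parameter $\rho$ and inputs $(f-\delta D^\alpha\bar u,\,g)$ agrees with $u$ up to time $T$, by uniqueness. Hence (15) and Lemma 3.2(c) give

$$M_T\le\Lambda([f]_\sigma+[g]_\sigma)+\tfrac12[\bar u]_\sigma .$$

Taking the infimum over $\bar u$ yields $M_T\le2\Lambda([f]_\sigma+[g]_\sigma)$. The part of $[u]_\sigma^2$ with $k\le T$ is at most $M_T^2$, so $[u]_\sigma<\infty$. Finitely many steps of this kind reach any $\rho$. □

**Lemma 3.4.** *There is $A\ge1$, depending only on $\kappa,\alpha,\sigma$, with the following property. If $\Phi_j(x^j,y^j)\le6\varepsilon_j$, then the prediction part of stage $j$ stops after at most $\lceil A(\rho_j/\lambda_j)^{1/\alpha}\rceil$ steps.*

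**Proof.** Write $\lambda=\lambda_j$ and $\rho=\rho_j$, so that $\lambda\le\lambda_0\le\rho$. Suppose that $T$ steps satisfying (7) and (8) have been made. For $0\le k\le T$ put

$$v^k=F(z^k)+\lambda(z^k-\hat x^j)-w^k,\qquad t^k=\Big(\sqrt{z_i^kw_i^k}\Big)_i,\qquad u_k=z^k-z^0.$$

The identity $z-(1-\mu)x-\mu x^2/z=(1+\mu)(z-x)-\mu(z-x)^2/z$ turns (7) into

$$v^k+\rho(D^\alpha u)_k=e_k:=\frac{\xi^k-(1+\mu)d_k}{\beta_k}\qquad(1\le k\le T). \tag{16}$$

Let $\ell=\rho\Gamma/(80Q)\le\rho/80$ and $\delta_k=\vartheta\varepsilon_jk^{-\omega/2}$. By (5), (8) and $\beta_k\ge B/\rho$, we have for $1\le k\le T$

$$\|e_k\|\le\ell\|d_k\|+\delta_k,\qquad\|t^k\|^2\le\ell\|d_k\|^2.$$

Moreover,

$$S^2:=\sum_{k=1}^T\delta_k^2\le\frac{\vartheta^2\varepsilon_j^2T^{1-\omega}}{1-\omega}.$$

Let $e$ and $\tilde t$ be the sequences equal to $e_k$ and $t^k$ for $1\le k\le T$, and to zero otherwise. The computed pairs satisfy the first $T$ equations of (12) with

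$$f=e-\mathbb 1_Tv^0,\qquad g=\tilde t-\mathbb 1_Tt^0.$$

Extend $u$ to the solution of (12) with these inputs. Put $E=[u]_{\sigma+\alpha}$ and $I=[\mathbb 1_T]_\sigma^2$. Lemma 3.2(a),(b) gives

$$2N(u,e)\le2\sqrt2\,QE(2\ell E+S)\le6Q\ell E^2+3QES,$$

$$2[g]_\sigma^2\le32\ell E^2+4I\|t^0\|^2,\qquad 2N(u,\mathbb 1_Tv^0)\le(1-c)\lambda[u]_\sigma^2+\frac{I\|v^0\|^2}{(1-c)\lambda}.$$

Insert these bounds in (13), and use

$$38Q\ell\le\frac{\rho\Gamma}2,\qquad 3QES\le\frac{\rho\Gamma E^2}4+\frac{9Q^2S^2}{\rho\Gamma}.$$

Since $\|v^0\|^2+\lambda\|t^0\|^2\le36\varepsilon_j^2$ and $I\le CT^{1-\sigma}$, we obtain

$$\rho^2E^2\le C\frac\rho\lambda T^{1-\sigma}\varepsilon_j^2+\frac{36Q^2}{\Gamma^2}S^2. \tag{17}$$

By (16) and $\lambda_0\le\rho$,

$$\Phi_j(z^k,w^k)^2\le3\rho^2\|(D^\alpha u)_k\|^2+(3\ell^2+\rho\ell)\|d_k\|^2+3\delta_k^2.$$

By Lemma 3.2(b),(c),(e), the sum of the right side over $1\le k\le T$ is at most $28T^\omega\rho^2E^2+3S^2$. With (17) and (5) this gives

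$$\frac1T\sum_{k=1}^T\Phi_j(z^k,w^k)^2\le C\frac{\rho}{\lambda T^\alpha}\varepsilon_j^2+\frac{1024Q^2\vartheta^2}{\Gamma^2(1-\omega)}\varepsilon_j^2=\Big(C\frac\rho{\lambda T^\alpha}+\frac{\theta^2}4\Big)\varepsilon_j^2.$$

For $T\ge A(\rho/\lambda)^{1/\alpha}$ with $A$ large enough, this is at most $\theta^2\varepsilon_j^2$. So one of the $T$ pairs passes the stopping test. □

## 4. Main results

We first record what the correction part preserves. Let

$$\bar r=\max\{r_0,\ 8\chi\operatorname{dist}(x^0,\Omega^*)\}.$$

**Lemma 4.1.** *Every stage terminates, and for all $j$:*

*(a) $r_j=2^{-m_j}r_0$, and $\|x^j-b^m\|\le2^{1-m}r_0$ for every entry $b^m$ of the current list;*

*(b) $R(x^j,y^j)\le4\varepsilon_j$ and $\Phi_j(x^j,y^j)\le6\varepsilon_j$;*

*(c) if step $j$ is null, then $\operatorname{dist}(\hat x^j,\Omega^*)>\theta r_j$;*

*(d) $r_j\le\bar r$ and $\|x^j-x^0\|\le2\bar r$.*

**Proof.** We argue by induction on $j$. Termination of stage $j$ follows from (b) and Lemma 3.4.

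(a) A serious step halves $r_j$ and a null step doubles it. Consecutive entries of the list satisfy $\|b^{m+1}-b^m\|\le2^{-m}r_0$. The point $x^j$ was the last entry after the latest serious step, or at the start. Since then entries have only been deleted. Summing a geometric series proves (a).

(b) We have $|R(x,y)-\Phi_j(x,y)|\le\lambda_j\|x-\hat x^j\|$. A serious step therefore gives

$$R(x^{j+1},y^{j+1})\le\theta\varepsilon_j+\varepsilon_j\le4\varepsilon_{j+1}.$$

A null step changes neither $R$ nor $\varepsilon_j$. By (a), $\lambda_j\|x^j-\hat x^j\|\le2\varepsilon_j$, which gives the bound on $\Phi_j$.

(c) Let $x^*\in\Omega^*$ be nearest to $\hat x^j$, at distance $D$. Apply (10) with $\lambda=\lambda_j$ to the pairs $(\tilde x^j,\tilde y^j)$ and $(x^*,F(x^*))$. This gives $\lambda_j\|\tilde x^j-x^*\|\le\chi(\sqrt2\theta\varepsilon_j+\lambda_jD)$, and hence

$$\|\tilde x^j-\hat x^j\|\le2\chi(\theta r_j+D).$$

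If $D\le\theta r_j$, the right side is at most $r_j$, and the step is serious.

(d) The entry at position $\min_{i\le j}m_i$ has never been replaced, so it equals $x^0$. This minimum can decrease only at a null step with anchor $x^0$. At such a step, (c) gives $r_{j+1}=2r_j<2\operatorname{dist}(x^0,\Omega^*)/\theta$. Thus $r_j\le\bar r$ for all $j$. The second bound follows from (a), applied to that entry. □

The product $\varepsilon_j\lambda_j$ is halved at every stage, so the pairs $(r_j,\varepsilon_j)$ are distinct. Each coordinate belongs to a geometric progression with ratio $2$. Hence, for $a,b,\varepsilon>0$,

$$\sum_{j:\ 4\varepsilon_j>\varepsilon}r_j^a\,\varepsilon_j^{-b}\le\frac{\bar r^{\,a}(4/\varepsilon)^b}{(1-2^{-a})(1-2^{-b})}. \tag{18}$$

**Theorem 4.1.** *Let $F$ be a continuous $P_*(\kappa)$ mapping with $\Omega^*\ne\emptyset$, and let $(\alpha,\sigma)$ be admissible. For all choices of $\rho_j$, $\beta_k$ and $\xi^k$ allowed in Step 1, the following hold.*

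*(i) The sequence $\{x^j\}$ is positive and converges to some $x^\infty\in\Omega^*$.*

*(ii) If $\rho_j\le\bar\rho$ for all $j$, then after at most $C(\bar\rho\,\bar r/\varepsilon)^{1/\alpha}$ LQP steps in total, all further iterates satisfy $R(x^j,y^j)\le\varepsilon$.*

*(iii) Suppose that, for some $M$, $\operatorname{dist}(x,\Omega^*)\le M\|\min(\lambda_0x,F(x))\|$ for all $x\ge0$ near $x^\infty$. Then only finitely many steps are null and $\|x^j-x^\infty\|=O(2^{-j})$. If $\{\rho_j\}$ is also bounded, so is the number of LQP steps per stage.*

**Proof.** (i) Null steps double $r_j$, which is bounded. So there are infinitely many serious steps, and $\varepsilon_j\to0$. By Lemma 4.1 and (6), $\{x^j\}$ is bounded and all its cluster points solve (1). Therefore

$$\operatorname{dist}(x^j,\Omega^*)\to0. \tag{19}$$

We claim that $m_j\to\infty$. The integers $m_j$ are bounded below, so otherwise $m=\liminf m_j$ is finite. Every sufficiently late stage $j$ with $m_j=m$ is then serious, and it puts $x^{j+1}$ at position $m+1$. The list later returns to position $m$, which requires a null step with this entry as anchor. By Lemma 4.1(c),

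$$\operatorname{dist}(x^{j+1},\Omega^*)>\theta2^{-m-1}r_0 .$$

This happens for infinitely many $j$, contrary to (19).

Thus each entry $b^m$ is eventually fixed, and from then on all iterates lie within $2^{1-m}r_0$ of it. So $\{x^j\}$ is a Cauchy sequence, and its limit lies in $\Omega^*$ by (19).

(ii) By Lemma 3.4, stage $j$ takes at most $(A+1)(\bar\rho r_j/\varepsilon_j)^{1/\alpha}$ steps. Apply (18) and Lemma 4.1(b).

(iii) For large $j$, (6) and Lemma 4.1(b) give

$$\operatorname{dist}(x^j,\Omega^*)\le6M\varepsilon_j=6M\lambda_jr_j.$$

Suppose that infinitely many steps are null. Then $\lambda_j\to0$, and eventually $\operatorname{dist}(x^j,\Omega^*)\le\theta r_j$. After a serious step the anchor is the current iterate. By Lemma 4.1(c), every late serious step is therefore followed by another one, a contradiction.

Hence all late steps are serious and $\lambda_j$ is eventually constant. For large $j$ we have $\|x^{j+1}-x^j\|\le r_j=O(2^{-j})$. The last assertion follows from Lemma 3.4. □

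By Remark 2.1, parts (i) and (ii) apply under the hypotheses of [20, Theorem 4.1], with monotonicity replaced by (2).

## 5. An explicit version of the method

We now use the closed-form choice of the error from [20], namely $\xi^k=\beta_k(F(z^k)-F(z^{k-1}))$. Then (7) splits into $n$ scalar quadratic equations. Put

$$\phi=1+\beta_k(\lambda_j+\rho_j),\qquad q=(1-\mu)z^{k-1}+\beta_k\big(\lambda_j\hat x^j+\rho_j\bar z^k-F(z^{k-1})\big).$$

The positive solution is

$$z^k_i=\frac{q_i+\sqrt{q_i^2+4\phi\mu(z_i^{k-1})^2}}{2\phi},\qquad i=1,\dots,n. \tag{20}$$

**The explicit method.** Begin each stage with $\rho_j=\lambda_0$. Run Step 1 with $\beta_k=B/\rho_j$ and (20). Whenever (8) fails, double $\rho_j$ and begin Step 1 again from $(x^j,y^j)$. Step 2 is unchanged.

Each LQP step costs one evaluation of $F$. We assume that, for some $\nu\in(0,1]$ and $L,L_\nu\ge0$,

$$\|F(x)-F(x')\|\le L\|x-x'\|+L_\nu\|x-x'\|^\nu\qquad\text{for all }x,x'\in R^n_+. \tag{21}$$

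The method does not use $L$, $L_\nu$ or the distance to $\Omega^*$. In this section $C$ may also depend on $\mu,\eta,\nu$.

**Theorem 5.1.** *Let $F$ be a $P_*(\kappa)$ mapping satisfying (21), let $\Omega^*\ne\emptyset$, and assume (4). Choose an admissible pair with $\sigma-\alpha<\nu(\sigma+\alpha)$, as in Proposition 2.2(b), and put*

$$p=\frac2{(1+\nu)\alpha-(1-\nu)\sigma}.$$

*Then the explicit method is well defined and $\{x^j\}$ converges to a solution of (1). After at most*

$$1+C\Big(\frac{(\lambda_0+L)\bar r}\varepsilon\Big)^{1/\alpha}+C\Big(\frac{L_\nu\bar r^{\,\nu}}\varepsilon\Big)^{p} \tag{22}$$

*evaluations of $F$, all further iterates satisfy $R(x^j,y^j)\le\varepsilon$. The constant $C$ does not depend on $n$ or on $F$.*

**Proof.** Consider an attempt at stage $j$ with parameter $\rho$, and let $T=\lceil A(\rho/\lambda_j)^{1/\alpha}\rceil$. By Lemma 3.4, within $T$ steps the attempt either violates (8) or passes the stopping test.

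Put $\delta=\vartheta\varepsilon_jT^{-\omega/2}$. By (21), criterion (8) holds for all $k\le T$ provided that

$$Ls+L_\nu s^\nu\le\frac{\eta\rho}Bs+\delta\qquad\text{for all }s\ge0.$$

Since $a^\nu b^{1-\nu}\le a+b$ for $a,b\ge0$, it suffices that

$$L\le\frac{\eta\rho}{2B}\qquad\text{and}\qquad L_\nu\le\Big(\frac{\eta\rho}{2B}\Big)^\nu\delta^{1-\nu}. \tag{23}$$

Let

$$\nu'=\nu-\frac{(1-\nu)\omega}{2\alpha}=\frac1{\alpha p}.$$

This is positive exactly because $\sigma-\alpha<\nu(\sigma+\alpha)$. We have $T\le(A+1)(\rho/\lambda_j)^{1/\alpha}$ and $\lambda_j^\nu\varepsilon_j^{1-\nu}=\varepsilon_jr_j^{-\nu}$. Hence

$$\Big(\frac{\eta\rho}{2B}\Big)^\nu\delta^{1-\nu}\ge\frac1C\,\varepsilon_jr_j^{-\nu}\Big(\frac\rho{\lambda_j}\Big)^{\nu'}.$$

So (23) holds for large $\rho$, and the doubling ends at a value with

$$\frac{\rho_j}{\lambda_j}\le C\max\Big\{\frac{(\lambda_0+L)r_j}{\varepsilon_j},\ \Big(\frac{L_\nu r_j^\nu}{\varepsilon_j}\Big)^{1/\nu'}\Big\}. \tag{24}$$

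The final attempt is a valid execution of Step 1. Thus Lemma 4.1 and Theorem 4.1(i) apply.

The bounds on the lengths of the attempts form a geometric series. Stage $j$ therefore uses at most $2(A+1)(\rho_j/\lambda_j)^{1/\alpha}$ evaluations. Insert (24) and sum over the stages with $4\varepsilon_j>\varepsilon$, using (18). This gives (22), and Lemma 4.1(b) completes the proof. □

**Corollary 5.1.** *Let $F$ be a globally Lipschitz $P_*(\kappa)$ mapping with $\Omega^*\ne\emptyset$, and let*

$$p>p_*(\kappa):=\frac{\pi}{2\arctan(1/\sqrt{2\kappa})}=1+O(\sqrt\kappa),\qquad p_*(0):=1.$$

*With $\alpha=1/p$ and $\sigma$ close enough to $1$, the explicit method reaches $R\le\varepsilon$ in $O(\varepsilon^{-p})$ evaluations. If $F$ is affine, the iterates $x^j$ converge R-linearly in the number of evaluations.*

**Proof.** The pair is admissible by Proposition 2.2(a). Apply Theorem 5.1 with $\nu=1$ and $L_\nu=0$. By (23), $\{\rho_j\}$ is bounded, and so is the number of attempts per stage.

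For affine $F$ the natural residual is piecewise affine. Its inverse is locally upper Lipschitz at $0$ by Robinson's theorem on polyhedral multifunctions [17]. This is the error bound required in Theorem 4.1(iii). □

**Remark 5.1.** For $\kappa=1/4$ and $\nu=1/2$, the pair $(\alpha,\sigma)=(0.55,0.7)$ is admissible and gives $p<4.3$. For fixed $\nu$, the exponent can be brought arbitrarily close to $1/\nu$ as $\kappa\to0$. In the monotone Lipschitz case we obtain every $p>1$, which does not improve on the rates in [5,9].

**Remark 5.2.** Bound (22) counts evaluations of $F$. Forming $\bar z^k$ directly takes $O(kn)$ arithmetic operations and requires storing the predictors of the current stage. The constants in (5) are not optimized, and no numerical experiments are reported.

## 6. Conclusion

Fractional memory in the prediction and a list of anchors in the correction extend the hybrid inexact LQP method to all solvable continuous $P_*(\kappa)$ problems with a known bound on $\kappa$. For globally $\nu$-Hölder mappings with $\kappa<\sqrt\nu/(1-\sqrt\nu)^2$, the method uses only function values and has a polynomial evaluation bound independent of the dimension. We have not proved that this threshold or the exponent in (22) is optimal. In particular, we do not know whether any method has a dimension-free bound when (4) fails.

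## References

[1] A. Auslender, M. Teboulle, S. Ben-Tiba, A logarithmic–quadratic proximal method for variational inequalities, Comput. Optim. Appl. 12 (1999) 31–40.

[2] A. Bnouhachem, An LQP method for pseudomonotone variational inequalities, J. Global Optim. 36 (2006) 351–363.

[3] Ó. Ciaurri, L. Roncal, P.R. Stinga, J.L. Torrea, J.L. Varona, Nonlocal discrete diffusion equations and the fractional discrete Laplacian, regularity and applications, Adv. Math. 330 (2018) 688–738.

[4] C.D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Comput. Optim. Appl. 60 (2015) 277–310.

[5] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, arXiv:2002.08872.

[6] F. Facchinei, C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, SIAM J. Control Optim. 37 (1999) 1150–1161.

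[7] B.S. He, L.Z. Liao, X.M. Yuan, A LQP based interior prediction–correction method for nonlinear complementarity problems, J. Comput. Math. 24 (2006) 33–44.

[8] B. Jansen, K. Roos, T. Terlaky, A. Yoshise, Polynomiality of primal–dual affine scaling algorithms for nonlinear complementarity problems, Math. Program. 78 (1997) 315–345.

[9] Y. Ji, G. Lan, J. Zhu, Computation of strong solutions to stochastic variational inequalities, arXiv:2609.04188.

[10] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Comput. Sci., vol. 538, Springer, Berlin, 1991.

[11] G. Lešaja, Long-step homogeneous interior-point algorithm for the $P_*$-nonlinear complementarity problems, Yugosl. J. Oper. Res. 12 (2002) 17–48.

[12] Ch. Lubich, Discretized fractional calculus, SIAM J. Math. Anal. 17 (1986) 704–719.

[13] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815.

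[14] D. Matignon, Stability results for fractional differential equations with applications to control processing, in: Computational Engineering in Systems Applications, vol. 2, Lille, 1996, pp. 963–968.

[15] A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, IEEE Trans. Automat. Control 42 (1997) 819–830.

[16] Yu. Nesterov, Universal gradient methods for convex optimization problems, Math. Program. 152 (2015) 381–404.

[17] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Program. Stud. 14 (1981) 206–214.

[18] F. Stonyakin, A. Gasnikov, P. Dvurechensky, M. Alkousa, A. Titov, Generalized Mirror Prox for monotone variational inequalities: Universality and inexact oracle, arXiv:1806.05140.

[19] H. Väliaho, $P_*$-matrices are just sufficient, Linear Algebra Appl. 239 (1996) 103–108.

[20] Y. Xu, B.S. He, X.M. Yuan, A hybrid inexact Logarithmic–Quadratic Proximal method for nonlinear complementarity problems, J. Math. Anal. Appl. 322 (2006) 276–287.

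[21] N. Yamashita, J. Imai, M. Fukushima, The proximal point algorithm for the $P_0$ complementarity problem, in: Complementarity: Applications, Algorithms and Extensions, Kluwer, Dordrecht, 2001, pp. 361–379.

[22] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89–108.

[23] Y.B. Zhao, D. Li, Existence and limiting behavior of a non-interior-point trajectory for nonlinear complementarity problems without strict feasibility condition, SIAM J. Control Optim. 40 (2001) 898–924.
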